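# Noise Stability and Agnostic Learning Complexity of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial regression learns a single ReLU on $d$-dimensional Gaussian inputs, with arbitrary labels, to $L^2$ error $\mathrm{opt}+\varepsilon$ in time $d^{O(\varepsilon^{-4/3})}$. This is optimal for correlational statistical queries, but the known lower bound for general statistical queries is only $d^{\Omega(1/\varepsilon)}$. We close this gap and show that polynomial regression is not optimal. We give a statistical query algorithm that runs in time $d^{O(1/\varepsilon)}$, up to a factor independent of $d$, and competes with all one-hidden-layer networks of unit path norm. With one more logarithm in the exponent, it competes with networks of unit path norm and any depth and width. For these deep networks we also determine the correlational complexity, which is $d^{\Theta(\varepsilon^{-4/3})}$. The algorithm uses the magnitude of its residuals to find a few directions in which a higher polynomial degree is needed. The analysis of deep networks rests on a second-order stability estimate that survives each ReLU layer without loss.

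## 1 Introduction

In agnostic regression, a learner sees pairs $(x,y)$ and must predict $y$ almost as well as the best function in a given class. No model is assumed for the labels. For Gaussian inputs, the standard method is regression on low-degree polynomials [Kalai et al., 2008]. Diakonikolas et al. [2021b] proved that this method is essentially optimal among statistical query (SQ) algorithms for Boolean classes. For real-valued classes, their matching lower bound covers only correlational (CSQ) algorithms. Even for one ReLU, their results leave the SQ complexity between $d^{\Omega(1/\varepsilon)}$ and $d^{O(\varepsilon^{-4/3})}$. To our knowledge this gap has remained open. For norm-bounded networks of arbitrary depth, the best upper bound we know of is the generic $d^{O(\varepsilon^{-2})}$ for Lipschitz functions.

We make three contributions:

- *Stability at every depth.* Every ReLU network of unit path norm lies within $5m^{-3/4}$ in $L^2$ of a polynomial of degree $m$. The bound does not depend on dimension, width or depth, and its order is already attained by one neuron.
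- *Weighted approximation.* Against a weight whose low-degree part varies only along a subspace $V$, degree $k$ outside $V$ gives error $O(1/k)$ for one hidden layer and $O(\log k/k)$ for any depth.
- *The optimal exponent.* The SQ complexity is $d^{\Theta(1/\varepsilon)}$ for one ReLU and for one hidden layer. For any depth it lies between $d^{\Omega(1/\varepsilon)}$ and $d^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.

These statements concern the exponent of $d$. The running time also contains a dimension-free factor, which is given in Theorem 4.2.

## 2 Related Work

Our results connect lower bounds for agnostic regression, subspace learning, and the regularity of ReLU networks.

**Agnostic ReLU Regression.** Goel et al. [2019] studied the trade-off between time and accuracy under Gaussian inputs. SQ lower bounds of the form $d^{\mathrm{poly}(1/\varepsilon)}$ are due to Goel et al. [2020] and Diakonikolas et al. [2020], and were sharpened by Diakonikolas et al. [2021b]. Recent work treats networks with positive output weights [Zheng, 2026], or one biased neuron with an additional multiplicative error [arXiv:2612.46328]. We allow weights of both signs and require a purely additive error.

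**Learning a Subspace.** Chen et al. [2021] find relevant directions from examples with large residuals, and thereby beat correlational methods on noiseless networks of bounded size. Diakonikolas et al. [2021a] extract directions from the gradient covariance of a regression polynomial. Diakonikolas et al. [2025] grow a subspace iteratively for multi-index models. Our algorithm uses all three ideas. Its subspace need not contain the directions of the target network. It only has to capture the directions along which the residual concentrates, and the guarantee then follows from a new approximation theorem.

**Regularity of ReLU Networks.** Composition with a ReLU preserves Sobolev smoothness below order $3/2$ [Bourdaud and Meyer, 1991]. Second-order variation along lines is controlled for deep norm-bounded networks by Huster et al. [2018] and Nakhleh and Nowak [2026]. Our Lemma 3.1 adapts the convexity argument behind Kato's inequality [Kato, 1972] to an arbitrary coupling of two distributions. Obtaining $L^1$ approximations by adding noise and then truncating the degree is a technique of Feldman et al. [2020], used in Gaussian space by Pesenti et al. [2026].

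## 3 Preliminaries and Noise Stability

We define the function classes and the learning model, and then bound how much a network changes under Gaussian noise.

### 3.1 Definitions and Notation

**Notation.** Throughout, $x\sim N(0,I_d)$ with $d\ge2$, and $\sigma(u)=u_+=\max(u,0)$. The Euclidean norm is $|\cdot|$, and $x_U$ is the projection of $x$ onto a subspace $U$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm and $\langle g,h\rangle=\mathbb E[gh]$. The letters $c,C$ denote positive absolute constants.

We write $g=\sum_\alpha g_\alpha H_\alpha$ for the expansion in orthonormal Hermite polynomials. When a subspace $U$ is involved, we use orthonormal coordinates whose axes lie in $U$ or $U^\perp$. Then $|\alpha|$ is the total degree and $|\alpha|_U$ is the degree in the variables of $U$. For $0<t\le\frac12$, the noise operator on $U$ is
$$T_t^Ug(x)=\mathbb E_Z\,g\Big(x_{U^\perp}+(1-t)x_U+\sqrt{1-(1-t)^2}\,Z_U\Big),\qquad Z\sim N(0,I_d).$$
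Appendix A lists the Hermite facts we use.

**Definition 3.1 (Networks of Unit Path Norm).** Let $\mathcal F$ be the smallest set of functions that contains $x\mapsto w\cdot x+b$ for all $|w|\le1$ and $b\in\mathbb R$, and is closed under the operations
$$u\mapsto\sigma\circ u,\qquad (u_1,\dots,u_m)\mapsto b+\sum_i c_iu_i\quad\text{with }\sum_i|c_i|\le1 .$$
Let $\mathcal F_1\subset\mathcal F$ consist of the finite sums $b+\sum_ic_i\sigma(w_i\cdot x+b_i)$ with $|w_i|=1$ and $\sum_i|c_i|\le1$. Let $\mathcal R\subset\mathcal F_1$ consist of the neurons $\sigma(w\cdot x)$ with $|w|=1$.

**Remark 3.1.** Consider a scalar ReLU network with weight matrices $W_1,\dots,W_L$ and arbitrary biases. By homogeneity it belongs to $B\mathcal F$, where $B=|W_L|\cdots|W_2|\,\nu$. Here absolute values are entrywise and $\nu$ lists the Euclidean norms of the rows of $W_1$. In particular $B\le\prod_l\|W_l\|_F$. Our results extend to $B\mathcal F$ by dividing the labels and $\varepsilon$ by $B$.

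**Definition 3.2 (Agnostic Learning).** Let $y$ be any real random variable, jointly distributed with $x$, such that $\|y\|_2\le M$ for a known $M\ge1$. A learner for a class $\mathcal C$ must output a function $h$, not necessarily in $\mathcal C$, with
$$\|y-h(x)\|_2\le\mathrm{opt}+\varepsilon,\qquad \mathrm{opt}:=\inf_{f\in\mathcal C}\|y-f(x)\|_2 .$$

**Definition 3.3 (Statistical Queries).** An SQ algorithm of tolerance $\tau$ adaptively chooses functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E\phi(x,y)$ up to an adversarial error $\tau$. A CSQ algorithm chooses functions $\phi(x)$ with $\|\phi\|_2\le1$ and receives $\mathbb E[y\phi(x)]$ up to error $\tau$.

### 3.2 Stability Across Layers

We start with one activation. The proofs for this subsection are in Appendix B.

**Lemma 3.1 (A ReLU Contracts the Two-Sided Drift).** *Let $(X,X')$ be any pair of integrable random vectors in $\mathbb R^d$. For Lipschitz $u$, put*
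$$\Delta(u):=\mathbb E\big|u(X)-\mathbb E[u(X')\mid X]\big|+\mathbb E\big|u(X')-\mathbb E[u(X)\mid X']\big| .$$
*Then $\Delta(\sigma\circ u)\le\Delta(u)$. Consequently $\Delta(f)\le\sup_{|w|\le1}\Delta(x\mapsto w\cdot x)$ for every $f\in\mathcal F$.*

The two vectors may have different laws. This allows us to reweight the Gaussian measure by an arbitrary function.

**Lemma 3.2 (Weighted Noise Stability).** *Let $a=a(x)\ge0$ be square integrable and let $T=T_t^U$. For every $f\in\mathcal F$,*
$$\mathbb E\big[a\,|f-Tf|\big]\le2t\|a\|_2+3t\sup_{w\in U,\ |w|\le1}\|\partial_wTa\|_2 .$$

Only the smoothed weight $Ta$ is differentiated, so the last term can be controlled through low-degree information about $a$. The constant weight already gives a sharp approximation rate.

**Corollary 3.3 (Hermite Tail at Every Depth).** *Every $f\in\mathcal F$ satisfies $\|f-T_t^Uf\|_2\le3t^{3/4}$. For every integer $m\ge2$,*
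$$\Big(\sum_{|\alpha|>m}f_\alpha^2\Big)^{1/2}\le5m^{-3/4}.$$

## 4 Learning Framework

The following picture motivates the algorithm. A degree-$k$ approximation of a ReLU errs by about $k^{-1/2}$ on a slab of width $k^{-1/2}$. Its error is therefore about $k^{-1}$ in $L^1$ and $k^{-3/4}$ in $L^2$. A residual of unit norm can correlate with this error at the larger scale only by concentrating on the slab. Its magnitude then reveals the direction of the slab, and we can afford a higher degree in that direction.

### 4.1 Weighted Approximation Error

Fix an integer $k\ge3$ and set $K=\lceil k^{4/3}\rceil$. For a subspace $V$, define
$$\mathcal E_V:=\operatorname{span}\{H_\alpha:\ |\alpha|\le K,\ |\alpha|_{V^\perp}\le k\}.$$
These are the polynomials of total degree at most $K$ whose degree in the variables of $V^\perp$ is at most $k$. The space $\mathcal E_V$ grows with $V$. Let $\Pi_V$ be the orthogonal projection onto it, acting on all square-integrable functions of $(x,y)$. We measure the remaining dependence on directions outside $V$ by the seminorm
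$$I_V(g):=\sup_{w\in V^\perp,\ |w|\le1}\|\partial_w\Pi_Vg\|_2\ \le\ \sqrt k\,\|g\|_2 .\tag{1}$$

**Theorem 4.1 (Weighted Approximation).** *There is an absolute constant $C_0\ge1$ with the following property. Let either $\mathcal C=\mathcal F_1$ and $\theta_k=1/k$, or $\mathcal C=\mathcal F$ and $\theta_k=(\log k)/k$. For every $f\in\mathcal C$ and every subspace $V$, there is $p\in\mathcal E_V$ such that $\|f-p\|_2\le C_0$ and*
$$\mathbb E\big[a\,|f-p|\big]\le C_0\big(\theta_k\|a\|_2+I_V(a)\big)$$
*for all square-integrable $a=a(x)\ge0$.*

The proof is in Appendix C.

### 4.2 Regression with a Learned Subspace

Given $0<\varepsilon\le\frac12$, let $k\ge3$ be the smallest integer with $C_0\theta_k\le\varepsilon/4$, and put
$$\delta=\frac{\varepsilon^2}{100\,C_0\sqrt k},\qquad n=\lceil M^2/\delta^2\rceil .$$
We write $\widehat\Pi_Vz$ for an estimate in $\mathcal E_V$ with $\|\widehat\Pi_Vz-\Pi_Vz\|_2\le\delta$. Appendix D obtains these estimates from statistical queries.

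**Algorithm.** Start with $V=\{0\}$ and perform $n$ rounds of the following steps.

1. Set $h=\widehat\Pi_Vy$.
2. Compute $g=\widehat\Pi_V|y-h(x)|$.
3. If $I_V(g)>2\sqrt k\,\delta$, enlarge $V$ by a unit vector $w\in V^\perp$ that attains $I_V(g)$, and return to step 2 with the same $h$. Otherwise end the round.

After the last round, output $\widehat\Pi_Vy$.

The vector in step 3 is a top eigenvector of $\mathbb E[\nabla g\,\nabla g^\top]$ restricted to $V^\perp$. We count real arithmetic operations and treat symmetric eigenvalue problems as solvable in polynomial time.

**Theorem 4.2 (Agnostic Learning of ReLU Networks).** *The algorithm learns $\mathcal C$ to error $\mathrm{opt}+\varepsilon$. It uses at most $\Lambda$ operations and at most $\Lambda$ statistical queries of tolerance $1/\Lambda$, where*
$$\Lambda=d^{O(k)}\,(M/\varepsilon)^{O(k^{4/3})},\qquad k=\begin{cases}O(1/\varepsilon)&\text{for }\mathcal C=\mathcal F_1,\\ O(\varepsilon^{-1}\log(1/\varepsilon))&\text{for }\mathcal C=\mathcal F.\end{cases}$$
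*Given independent samples, it succeeds with probability $1-\eta$ using $\Lambda^{O(1)}\log(2/\eta)$ samples and operations.*

*Proof (Sketch).* Each new direction increases a bounded potential, so $\dim V$ is polynomial in $M/\varepsilon$. In some round, enlarging $V$ barely changes the projection of $y$. The residual $r$ of that round is almost orthogonal to $\mathcal E_V$, and $I_V(|r|)$ is small. Apply Theorem 4.1 with $a=\mathbb E[\,|r|\mid x]$. It shows that $r$ has small correlation with $f-h$ for every $f\in\mathcal C$, so no such $f$ is much better than $h$. Appendix D gives the full proof. ∎

### 4.3 Optimality

The matching lower bounds are due to Diakonikolas et al. [2021b]. Appendix E derives the form below, to confirm that they hold under our moment assumption with $M=1/\varepsilon$.

**Proposition 4.3 (Known Lower Bounds).** *Let $\varepsilon$ be sufficiently small, $M=1/\varepsilon$, and $d\ge d_0(\varepsilon)$. An SQ algorithm that learns $\mathcal R$ with probability at least $1/2$ needs $e^{c\sqrt d}$ queries or tolerance at most $d^{-c/\varepsilon}$. A CSQ algorithm needs $e^{c\sqrt d}$ queries or tolerance at most $d^{-c\varepsilon^{-4/3}}$.*

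Call the *exponent* of a problem the infimum of all $s$ for which it is solvable with $O_\varepsilon(d^s)$ queries of tolerance $\Omega_\varepsilon(d^{-s})$.

**Corollary 4.4 (Exponents).** *For $M=1/\varepsilon$ and $\varepsilon\to0$, the exponents are as follows.*

| Class | CSQ | SQ |
|---|---|---|
| One ReLU, $\mathcal R$ | $\Theta(\varepsilon^{-4/3})$ | $\Theta(\varepsilon^{-1})$ |
| One hidden layer, $\mathcal F_1$ | $\Theta(\varepsilon^{-4/3})$ | $\Theta(\varepsilon^{-1})$ |
| Any depth, $\mathcal F$ | $\Theta(\varepsilon^{-4/3})$ | between $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-1}\log\frac1\varepsilon)$ |

*Proof.* A learner for a class also learns each subclass. Hence Proposition 4.3 gives all the lower bounds, and Theorem 4.2 gives the SQ upper bounds. For CSQ, take $m=\lceil(10/\varepsilon)^{4/3}\rceil$. By Corollary 3.3, the projection of $y$ onto polynomials of degree at most $m$ has error at most $\mathrm{opt}+\varepsilon/2$. It has at most $(d+1)^m$ coefficients $\mathbb E[yH_\alpha]$, and it suffices to query each with tolerance $\frac\varepsilon2(d+1)^{-m/2}$. ∎

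The three SQ upper bounds and the CSQ upper bound for $\mathcal F$ are the new entries.

## 5 Conclusion

The SQ exponent of agnostic ReLU regression under Gaussian inputs is $\Theta(1/\varepsilon)$, and the same holds for one hidden layer of any width. The SQ optimality of polynomial regression therefore does not extend from Boolean to real-valued classes. Under a path-norm bound, depth leaves the order of the CSQ exponent unchanged and raises the SQ exponent by at most a logarithmic factor. We do not know whether that logarithm is necessary. Our bound improves on polynomial regression when $d$ is large compared with $M/\varepsilon$, and reducing its dimension-free factor remains open.

## References

- G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 1991.
- S. Chen, A. Klivans, and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. *FOCS*, 2021.
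- I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. *FOCS*, 2025.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021a.
- I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021b.
- I. Diakonikolas, D. Kane, and N. Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. *NeurIPS*, 2020.
- V. Feldman, P. Kothari, and J. Vondrák. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. *Theoret. Comput. Sci.*, 2020.
- S. Goel, A. Gollakota, and A. Klivans. Statistical-query lower bounds via functional gradients. *NeurIPS*, 2020.
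- S. Goel, S. Karmalkar, and A. Klivans. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. *NeurIPS*, 2019.
- T. Huster, C.-Y. J. Chiang, and R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. *ECML PKDD Workshops*, 2018.
- A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.*, 1972.
- J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- L. Pesenti, L. Slot, and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. Preprint, 2026.
- B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. *ALT*, 2009.
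- Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
- *A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs.* arXiv:2612.46328.

## A Hermite Analysis

We use the following standard facts; see O'Donnell [2014, Chapters 9 and 11].

**(H1)** The operator $T_t^U$ is self-adjoint, preserves positivity, and satisfies $T_t^UH_\alpha=(1-t)^{|\alpha|_U}H_\alpha$.

**(H2)** Let $w$ be a coordinate vector, with corresponding entry $\alpha_w$ and unit multi-index $e_w$. Then
$$\partial_wH_\alpha=\sqrt{\alpha_w}\,H_{\alpha-e_w},\qquad (w\cdot x)H_\alpha=\sqrt{\alpha_w+1}\,H_{\alpha+e_w}+\sqrt{\alpha_w}\,H_{\alpha-e_w}.$$
In particular $\|\partial_wg\|_2^2=\sum_\alpha\alpha_wg_\alpha^2$, which gives the inequality in (1).

**(H3)** A polynomial $p$ of degree at most $j$ satisfies $\|p\|_4\le3^{j/2}\|p\|_2$. By Hölder's inequality it also satisfies $\|p\|_2\le3^j\|p\|_1$.

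**(H4)** For unit vectors $v,v'$, we have $\langle H_i(v\cdot x),H_j(v'\cdot x)\rangle=\mathbf 1_{i=j}(v\cdot v')^j$.

**(H5)** The Hermite coefficients of $e^{i\omega\cdot x}$ have squared moduli $\prod_le^{-\omega_l^2}\omega_l^{2\alpha_l}/\alpha_l!$. These are the joint probabilities of independent Poisson variables with means $\omega_l^2$.

**Lemma A.1 (Plane Waves).** *Let $|w|=1$ and $s=|w_{V^\perp}|$. If $\xi^2\le K/4$ and $s^2\xi^2\le k/4$, then*
$$\|(\mathrm{Id}-\Pi_V)e^{i\xi w\cdot x}\|_2\le2\xi^2(e/4)^{k/2}.$$

*Proof.* By (H5), the squared norm is at most $\Pr[\mathrm{Poi}(s^2\xi^2)>k]+\Pr[\mathrm{Poi}(\xi^2)>K]$. For $j\ge2$ and $\mu\le j/4$, Markov's inequality for a factorial moment and $j!\ge(j/e)^j$ give
$$\Pr[\mathrm{Poi}(\mu)>j]\le\frac{\mu^{j+1}}{(j+1)!}\le\mu^2\frac{(j/4)^{j-1}}{(j+1)!}\le\mu^2(e/4)^j .$$
Since $s\le1$ and $K\ge k$, each of the two probabilities is at most $\xi^4(e/4)^k$. ∎

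## B Proofs of the Stability Results

**Proof of Lemma 3.1.** Put $A_u=u(X)-\mathbb E[u(X')\mid X]$ and $A'_u=u(X')-\mathbb E[u(X)\mid X']$. Their expectations sum to zero. Since $|z|=2z_+-z$, it follows that
$$\Delta(u)=2\,\mathbb E(A_u)_++2\,\mathbb E(A'_u)_+ .$$
The function $\sigma$ is convex, nondecreasing and $1$-Lipschitz. By Jensen's inequality,
$$A_{\sigma\circ u}\le\sigma(u(X))-\sigma\big(\mathbb E[u(X')\mid X]\big)\le(A_u)_+ .$$
In the same way, $A'_{\sigma\circ u}\le(A'_u)_+$. Hence $\Delta(\sigma\circ u)\le\Delta(u)$.

Moreover, $\Delta$ is a seminorm that vanishes on constants. The bound for $f\in\mathcal F$ follows by induction over the operations of Definition 3.1. ∎

**Proof of Lemma 3.2.** We may assume $\mathbb Ea>0$. Let $x'$ be the noisy copy of $x$ in the definition of $T$, so that $(x,x')$ is exchangeable. Let $(X,X')$ have the law of $(x,x')$ reweighted by $a(x)/\mathbb Ea$.

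Then $\mathbb E[u(X')\mid X]=Tu(X)$. The vector $X'$ has density $Ta/\mathbb Ea$ with respect to the Gaussian measure, and $\mathbb E[u(X)\mid X']=T(au)(X')/Ta(X')$. Therefore
$$(\mathbb Ea)\,\Delta(u)=\mathbb E\big[a|u-Tu|\big]+\mathbb E\big|u\,Ta-T(au)\big| .\tag{2}$$

By Lemma 3.1, it suffices to bound (2) for $u=w\cdot x$ with $|w|\le1$. The quantity $\Delta(u)$ depends only on $u(X)-u(X')$, and $X-X'\in U$. We may thus assume $w\in U$. With $\rho=1-t$,
$$u-Tu=tu,\qquad u\,Ta-T(au)=t\,u\,Ta-(\rho^{-1}-\rho)\,\partial_wTa .$$
The second identity follows from (H1) and (H2) when $a$ is a Hermite polynomial. It extends to all $a\in L^2$, because both sides are continuous linear maps of $a$ from $L^2$ to $L^1$.

Finally, $\|u\|_2\le1$, $\|Ta\|_2\le\|a\|_2$ and $\rho^{-1}-\rho\le3t$. The Cauchy–Schwarz inequality now bounds (2) by $2t\|a\|_2+3t\|\partial_wTa\|_2$. ∎

**Proof of Corollary 3.3.** By induction over Definition 3.1, each $f\in\mathcal F$ admits finitely many vectors $w_i$ with $|w_i|\le1$ and weights $c_i\ge0$ with $\sum_ic_i\le1$ such that
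$$|f(x)-f(x')|\le\sum_ic_i\,|w_i\cdot(x-x')|\qquad\text{for all }x,x'.\tag{3}$$
Taking $x,x'$ independent and using $\operatorname{Var}f=\frac12\mathbb E|f(x)-f(x')|^2$, we record for later use that
$$\|f-\mathbb Ef\|_2\le1 .\tag{4}$$

Let $T=T_t^U$. Averaging (3) over the noisy copy $x'$ gives
$$|f-Tf|\le\sqrt{2t}+t\sum_ic_i|w_i\cdot x_U| .$$
Lemma 3.2 with $a=1$ gives $\|f-Tf\|_1\le2t$. Multiply the last display by $|f-Tf|$ and take expectations:
$$\|f-Tf\|_2^2\le2\sqrt2\,t^{3/2}+t\|f-Tf\|_2 .$$
This implies $\|f-Tf\|_2\le3t^{3/4}$.

Now take $U=\mathbb R^d$ and $t=1/m$. On degrees above $m$, the operator $\mathrm{Id}-T$ multiplies coefficients by at least $1-1/e$. Since $3/(1-1/e)<5$, the tail bound follows. ∎

## C Proof of the Weighted Approximation Theorem

### C.1 Networks of Any Depth

Let $f\in\mathcal F$. Put
$$t=\frac{\log k}{k},\qquad t'=\frac{\log k}{K},\qquad T=T_t^{V^\perp},\qquad S=T_{t'}^{\mathbb R^d},\qquad p=\Pi_VSTf .$$
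The operators $S$ and $T$ commute. Their product multiplies $H_\alpha$ by
$$m_\alpha=(1-t)^{|\alpha|_{V^\perp}}(1-t')^{|\alpha|}\in[0,1].$$
We have $m_0=1$, and $m_\alpha\le1/k$ whenever $H_\alpha\notin\mathcal E_V$. By (4), it follows that $\|f-p\|_2\le1$ and $\|STf-p\|_2\le1/k\le t$.

Decompose
$$f-p=(f-Sf)+S(f-Tf)+(STf-p).$$
Corollary 3.3 gives $\|f-Sf\|_2\le3(t')^{3/4}\le3t$. The first and third terms therefore contribute at most $4t\|a\|_2$ to $\mathbb E[a|f-p|]$.

For the second term, use (H1) and then Lemma 3.2 with the weight $Sa$:
$$\mathbb E\big[a\,|S(f-Tf)|\big]\le\mathbb E\big[(Sa)\,|f-Tf|\big]\le2t\|a\|_2+3t\sup_{w\in V^\perp,\ |w|\le1}\|\partial_wTSa\|_2 .$$
Fix a unit vector $w\in V^\perp$ and take it as a coordinate vector. Then $\|\partial_wTSa\|_2^2=\sum_\alpha\alpha_wm_\alpha^2a_\alpha^2$. The indices with $H_\alpha\in\mathcal E_V$ contribute at most $I_V(a)^2$. For every other index,
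$$\alpha_wm_\alpha^2\le\frac1k\,\sup_{j\ge0}j(1-t)^j\le\frac1{kt}\le1 .$$
Hence $\|\partial_wTSa\|_2\le I_V(a)+\|a\|_2$. Altogether,
$$\mathbb E[a|f-p|]\le9t\|a\|_2+3t\,I_V(a),$$
which proves the theorem for $\mathcal F$. ∎

### C.2 One Hidden Layer

We remove the logarithm by smoothing with a band-limited kernel. The conclusion is preserved under adding constants and taking absolutely convex combinations. It therefore suffices to treat $f=\sigma\circ\ell$, where $\ell(x)=w\cdot x+b$ and $|w|=1$.

**A smooth approximation and a majorant.** Let $\zeta$ have the Jackson density $\kappa(u)\propto(\sin(u/4)/u)^4$. This density is even, and its Fourier transform $\widehat\kappa$ is supported in $[-1,1]$. We have
$$0\le\mathbb E\sigma(u+\zeta)-\sigma(u)=\mathbb E(\zeta-|u|)_+\le C(1+|u|)^{-2}.$$
The convolution $\kappa*(1+|\cdot|)^{-2}$ is at least $\Pr[|\zeta|\le1]\,(2+|u|)^{-2}$ at $u$. A constant multiple $Q$ of it therefore dominates $\mathbb E(\zeta-|u|)_+$. The function $Q$ is bounded, continuous and integrable, and $\widehat Q$ is bounded and supported in $[-1,1]$.

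Set
$$s=|w_{V^\perp}|,\qquad\lambda=\max\Big(\frac{2s}{\sqrt k},\frac2{\sqrt K}\Big),\qquad G=\mathbb E_\zeta\,\sigma(\ell+\lambda\zeta),\qquad q=\lambda\,Q(\ell/\lambda).$$
By homogeneity,
$$0\le G-f\le q\le C\lambda\le C .\tag{5}$$

**Both functions are close to $\mathcal E_V$.** As a function of $\ell$, $G$ has second derivative $\kappa(\ell/\lambda)/\lambda$. Fourier inversion gives
$$G=\text{(an affine function)}+\frac1{2\pi}\int_{|\xi|\le1/\lambda}\widehat\kappa(\lambda\xi)\,\frac{1-\cos\xi\ell}{\xi^2}\,d\xi,\qquad q=\frac{\lambda^2}{2\pi}\int_{|\xi|\le1/\lambda}\widehat Q(\lambda\xi)\,e^{i\xi\ell}\,d\xi .$$
Every frequency in these integrals satisfies the hypotheses of Lemma A.1. Affine functions belong to $\mathcal E_V$, and $1/\lambda\le\sqrt K\le k$. Minkowski's inequality yields
$$\|(\mathrm{Id}-\Pi_V)G\|_2+\|(\mathrm{Id}-\Pi_V)q\|_2\le C\lambda^{-1}(e/4)^{k/2}\le C/k .\tag{6}$$
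Take $p=\Pi_VG$. By (5) and (6), $\|f-p\|_2\le C$ and
$$\mathbb E[a|f-p|]\le\langle a,q\rangle+C\|a\|_2/k .$$

**Bounding $\langle a,q\rangle$.** Suppose first that $\lambda=2/\sqrt K$. The density of $\ell$ is at most $1$, so $\|q\|_2\le C\lambda^{3/2}\le C/k$. Hence $\langle a,q\rangle\le C\|a\|_2/k$.

Otherwise $\lambda=2s/\sqrt k$ with $s>0$. Let $v=w_{V^\perp}/s$, and let $A$ be the operator that averages out the Gaussian coordinate $v\cdot x$. Given the other coordinates, $\ell$ has density at most $1/s$. Thus, pointwise,
$$0\le Aq\le C\lambda^2/s\le C/k .$$
The operator $A$ is the orthogonal projection onto the indices with $\alpha_v=0$, so it commutes with $\Pi_V$. Consequently
$$\langle a,q\rangle=\langle a,Aq\rangle+\langle(\mathrm{Id}-A)\Pi_Va,\,q\rangle+\langle(\mathrm{Id}-A)a,\,(\mathrm{Id}-\Pi_V)q\rangle .$$
The first term is at most $C\|a\|_2/k$, and so is the third by (6). By (H2),
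$$\|(\mathrm{Id}-A)\Pi_Va\|_2\le\|\partial_v\Pi_Va\|_2\le I_V(a).$$
Together with (5), this bounds the second term by $C\,I_V(a)$ and proves the theorem for $\mathcal F_1$. ∎

## D Proof of the Learning Theorem

The stated bounds on $k$ follow from its definition. They imply that $1/\delta$ and $n$ are polynomial in $M/\varepsilon$.

### D.1 Bound on the Subspace Dimension

Fix a round and its hypothesis $h$. Put $r=y-h(x)$ and $a=\mathbb E[\,|r|\mid x]$. Then $\Pi_V|r|=\Pi_Va$ for every $V$, and
$$\|a\|_2\le\|r\|_2\le M+\delta\le2M .$$
Define the potential
$$\Phi(V)=\sum_\alpha e^{-|\alpha|_{V^\perp}/k}\,a_\alpha^2\in[0,4M^2].$$
It equals $\langle a,T_t^{V^\perp}a\rangle$ for $t=1-e^{-1/k}$, so it does not depend on the choice of coordinates.

Suppose step 3 adds $w$. By (1), $\|\partial_w\Pi_Va\|_2\ge\|\partial_wg\|_2-\sqrt k\,\delta>\sqrt k\,\delta$. Taking $w$ as a coordinate vector, we obtain
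$$\Phi(V+\mathbb Rw)-\Phi(V)=\sum_\alpha e^{-|\alpha|_{V^\perp}/k}\big(e^{\alpha_w/k}-1\big)a_\alpha^2\ \ge\ \frac{\|\partial_w\Pi_Va\|_2^2}{ek}\ \ge\ \frac{\delta^2}e .$$
A round therefore adds at most $4eM^2/\delta^2\le11n$ directions, and $\dim V\le11n^2$ throughout. When the round ends, (1) gives
$$I_V(a)\le3\sqrt k\,\delta .\tag{7}$$

### D.2 Bound on the Error

Number the rounds $0,\dots,n-1$. Round $i$ starts with $V_i$, uses the hypothesis $h_i\in\mathcal E_{V_i}$, and ends with $V_{i+1}$. The spaces $\mathcal E_{V_i}$ are nested, so
$$\sum_{i<n}\|\Pi_{V_{i+1}}y-\Pi_{V_i}y\|_2^2\le M^2 .$$
Some term is at most $\delta^2$. Fix such an $i$, and write $V=V_{i+1}$ and $r=y-h_i(x)$. Then
$$\|\Pi_Vr\|_2=\|\Pi_Vy-h_i\|_2\le2\delta .\tag{8}$$

We claim that $\|r\|_2\le\mathrm{opt}+\varepsilon/2$. Suppose instead that $\|r\|_2>\|y-f\|_2+\varepsilon/2$ for some $f\in\mathcal C$. By the Cauchy–Schwarz inequality,
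$$\langle r,f-h_i\rangle=\|r\|_2^2-\langle r,y-f\rangle>\tfrac\varepsilon2\|r\|_2 .$$
Let $p\in\mathcal E_V$ be given by Theorem 4.1 for this $f$. Then $p-h_i\in\mathcal E_V$ and
$$\|p-h_i\|_2\le\|p-f\|_2+\|f-y\|_2+\|r\|_2\le C_0+2\|r\|_2 .$$
With $a=\mathbb E[\,|r|\mid x]$, Theorem 4.1 and the bounds (7) and (8) give
$$\langle r,f-h_i\rangle\le\mathbb E[a|f-p|]+\langle\Pi_Vr,\,p-h_i\rangle\le(C_0\theta_k+4\delta)\|r\|_2+5C_0\sqrt k\,\delta .$$
Dividing by $\|r\|_2>\varepsilon/2$, we find
$$\frac\varepsilon2<C_0\theta_k+4\delta+\frac{10\,C_0\sqrt k\,\delta}\varepsilon\le\frac\varepsilon4+\frac\varepsilon{25}+\frac\varepsilon{10}.$$
This contradiction proves the claim. Since $h_i\in\mathcal E_{V_n}$, the output satisfies
$$\|y-\widehat\Pi_{V_n}y\|_2\le\|y-\Pi_{V_n}y\|_2+\delta\le\|r\|_2+\delta\le\mathrm{opt}+\varepsilon .$$

### D.3 Implementation

By Section D.1, the algorithm makes $O(n^2)$ calls to $\widehat\Pi_V$, and at each call
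$$\dim\mathcal E_V\le D:=(d+1)^k(11n^2+1)^K .$$
Each call concerns a variable $z\in\{y,\,|y-h(x)|\}$ with $\|z\|_2\le2M$. It suffices to estimate each coefficient $\mathbb E[zH_\alpha]$ to accuracy $\delta'=\delta/\sqrt D$.

By Hölder's inequality and (H3), $\|zH_\alpha\|_{4/3}\le J:=2M\,3^{K/2}$. Clip $zH_\alpha$ to $[-\Gamma,\Gamma]$, where $\Gamma=8J^4/(\delta')^3$. This changes its mean by at most $J^{4/3}\Gamma^{-1/3}=\delta'/2$. The clipped variable divided by $\Gamma$ is a statistical query, and tolerance $\delta'/(2\Gamma)$ is enough.

The matrix $\mathbb E[\nabla g\,\nabla g^\top]$ is computed from the coefficients of $g$ by (H2). The number of queries, the inverse tolerance and the number of operations are thus polynomial in $D$, $n$, $3^K$, $M$ and $1/\delta$. They are bounded by $d^{O(k)}(M/\varepsilon)^{O(K)}$.

For the sample version, answer each query by an average over fresh samples. Hoeffding's inequality and a union bound over the queries give the stated guarantee. ∎

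## E Verification of the Lower Bounds

We follow the hidden-direction construction of Diakonikolas et al. [2021b] and the counting argument of Szörényi [2009].

### E.1 One-Dimensional Witnesses

Let $\varphi$ be the standard normal density and let $j$ be large. We need functions $g$ on $\mathbb R$ that are orthogonal to all polynomials of degree below $j$, and whose correlation $\beta:=\langle g,\sigma\rangle$ is large.

**For CSQ.** Two integrations by parts give $\langle\sigma,H_m\rangle=\varphi(0)H_{m-2}(0)/\sqrt{m(m-1)}$ for $m\ge2$. For even $m$, we have $H_m(0)^2=2^{-m}\binom m{m/2}$, so $\langle\sigma,H_m\rangle^2\ge cm^{-5/2}$. Let $g$ be the normalized projection of $\sigma$ onto degrees at least $j$. Then $\|g\|_2=1$ and $\beta\ge cj^{-3/4}$.

**For SQ.** Let $g_0(z)=-\cos\omega z$ with $\omega^2=20j$. Two integrations by parts give $\langle\sigma,g_0\rangle=(\varphi(0)+o(1))/\omega^2$. By (H5), the part of $g_0$ of degree below $j$ has squared norm at most
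$$\Pr[\mathrm{Poi}(20j)\le j]\le e^{j-20j(1-1/e)}\le e^{-11j}.$$
Let $p$ have degree below $j$ and satisfy $\|\sigma-p\|_1\le1$. Then $\|p\|_2\le2\cdot3^j$ by (H3), and hence
$$\|\sigma-p\|_1\ge\langle\sigma-p,\,g_0\rangle\ge c/j .$$
So $\sigma$ has $L^1$ distance at least $c/j$ from the polynomials of degree below $j$. By the Hahn–Banach theorem, there is a $g$ orthogonal to them with $|g|\le1$ and $\beta\ge c/j$.

We choose $j$ of order $\varepsilon^{-4/3}$ for CSQ and of order $\varepsilon^{-1}$ for SQ, so that $2\varepsilon\le\beta\le1$.

### E.2 Hiding the Direction

For a unit vector $v$, put $g_v(x)=g(v\cdot x)$. For CSQ, let $y=g_v(x)/\beta$. For SQ, let $y=\pm1/\beta$ with conditional probabilities $(1\pm g_v(x))/2$. In both cases $\mathbb E[y\mid x]=g_v/\beta$ and $\|y\|_2=1/\beta\le1/\varepsilon$.

The neuron $\sigma(v\cdot x)$ shows that $\mathrm{opt}^2\le\beta^{-2}-3/2$, so $\mathrm{opt}\le1/\beta-3\beta/4$. A successful output $h$ therefore satisfies $\|y-h\|_2\le1/\beta-\beta/4$. In particular $h\ne0$. Since $\|y-h\|_2^2\ge\|y\|_2^2-\langle y,h\rangle^2/\|h\|_2^2$, success implies
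$$\big|\langle g_v,\,h/\|h\|_2\rangle\big|\ge\beta/2\ge\varepsilon .\tag{9}$$

Hoeffding's inequality for random sign vectors gives a set $\mathcal S$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Put $\tau^2=2d^{-j/4}$. By (H4), $|\langle g_v,g_{v'}\rangle|\le\tau^2/2$ for distinct $v,v'\in\mathcal S$.

Suppose $\|\phi\|_2\le1$ and $|\langle\phi,g_v\rangle|>\tau$ for $m$ vectors $v\in\mathcal S$. Summing these $g_v$ with suitable signs gives $m^2\tau^2\le m+m^2\tau^2/2$. Hence
$$m\le2/\tau^2 .\tag{10}$$

The oracle uses a default answer whenever that answer is within tolerance.

- For CSQ, the default is $0$. Its error is $|\langle\phi,g_v\rangle|/\beta$.
- For SQ, the default is the expectation when $y=\pm1/\beta$ is uniform and independent of $x$. Its error is $|\langle\widetilde\phi,g_v\rangle|$, where $\widetilde\phi=\frac12\big(\phi(\cdot,1/\beta)-\phi(\cdot,-1/\beta)\big)$ has norm at most $1$.

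Take $d$ large enough that $\tau<\varepsilon$. Consider a learner with $N$ queries of tolerance at least $\tau/\beta$. Fix its random seed and run it on the default answers. By (9) and (10), for all but $2(N+1)/\tau^2$ vectors $v\in\mathcal S$, every default answer is valid and the output fails.

Averaging over the seed and over $v$, success probability $1/2$ requires $N+1\ge\tau^2|\mathcal S|/4$. For $d\ge d_0(\varepsilon)$, this gives $N\ge e^{c\sqrt d}$, and also $\tau/\beta\le d^{-j/9}$. Proposition 4.3 follows. ∎
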